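\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\T}{^{\top}}
\newcommand{\pow}[1]{^{(#1)}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Robust Federated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust federated aggregation (RFA) trains a model across devices, some of them corrupted, by repeatedly taking a geometric median of locally trained models. We give a short proof of its convergence for least squares, the main theorem of Pillutla, Kakade and Harchaoui. The analysis of tail-averaged stochastic gradient descent that the original proof imports is replaced by a one-line induction and a geometric series. The only result we quote is Hoeffding's inequality. No hypothesis is added, and the rate improves. The original statement needs a correction: a spectral radius in its heterogeneity term should be an operator norm. We prove the corrected statement, show by an example that the uncorrected one is false, and recover the latter up to a constant factor whenever it is true.
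\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server builds a model from updates that devices compute on their own data. If the server averages these updates, one faulty device can move the model anywhere. The RFA algorithm of Pillutla, Kakade and Harchaoui~\cite{rfa} uses an approximate geometric median instead. Their main theorem~\cite[Theorem~4]{rfa} concerns least squares with fewer than half of the devices corrupted. It says that RFA converges at a nearly linear rate, down to a level set by the heterogeneity of the data and the accuracy of the median.

The proof in~\cite{rfa} rests on two imported results. One is a robustness property of the geometric median. The other, which holds most of the difficulty, is the theorem of Jain et al.~\cite{jain-markov,jain-parallel} on tail-averaged stochastic gradient descent (SGD). Its simplified proof~\cite{jain-markov} takes six lemmas. It splits the error into a bias process and a variance process, constructs the stationary covariance of the second, and bounds that covariance by inverting operators on the space of matrices.

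\paragraph{Contributions.}
Our message fits in one sentence:
\begin{quote}
\emph{RFA converges because the second moment matrix of the whole SGD error stays below an explicit multiple of the identity, and this takes one line to check.}
\end{quote}
In detail:
\begin{enumerate}[label=(\alph*),nosep]
\item \textit{A Short Proof:} We prove the convergence theorem, including the SGD and geometric median estimates, in little more than a page. The proof has no bias--variance decomposition, stationary covariance or operator inversion.
\item \textit{A Sharper Bound:} Under the same hypotheses, the initial error after $T$ rounds is multiplied by $16^{-T}$ rather than $2^{-T}$, a factor $T$ disappears from the noise term, and the constant is explicit. The noise need not be Gaussian.
\item \textit{A Necessary Correction:} The theorem cannot be proved exactly as printed. Its heterogeneity term uses the spectral radius of certain non-symmetric matrices where the operator norm is needed. We prove it with the operator norm, give a counterexample to the printed version, and determine when the printed version holds.
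\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:setup} fixes the model and recalls the original statement. Section~\ref{sec:proof} contains the entire convergence proof. Section~\ref{sec:het}, on which that proof does not depend, shows that the correction is needed.

\section{Related Work}\label{sec:related}

\textit{Averaged SGD for least squares} with a constant step size was analyzed in~\cite{bach,jain-parallel,jain-markov,zou,zhao}. Meterez et al.~\cite{meterez} simplify the analysis of~\cite{zou}, for Gaussian inputs, by tracking only the diagonal of the covariance. Arda and Eryilmaz~\cite[Appendix~D.2]{arda} give a recent direct proof of a tail-averaging bound. These works treat the initial error and the noise separately. For the noise process alone, a bound by a multiple of the identity appears in~\cite[Lemma~5]{jain-markov}, and Ge et al.~\cite{ge} prove such a bound by induction. Our induction is theirs, applied to the undivided error with a bound that decreases in time.

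\textit{Summing the correlations} between iterates is a standard way to handle an average~\cite{jain-markov,lakshmi}. The scalar form we use appears in the analysis of tail-averaged randomized Kaczmarz by Epperly, Goldshlager and Webber~\cite{epperly}, who also avoid splitting the process. They combine it with a recursion on the mean squared error. For SGD, that recursion loses a factor that can grow with the condition number, so it does not give the theorem of~\cite{rfa}; see Section~\ref{sec:compare}.

\textit{Robustness of the geometric median} goes back to Lopuha\"a and Rousseeuw~\cite{lopuhaa}, with quantitative versions in~\cite{minsker,cohen,wu}. Lemma~\ref{lem:gm} is the known triangle inequality argument, included for completeness.

\textit{Robust federated learning} with device sampling and local steps was later studied for general aggregators by Allouah et al.~\cite{allouah}. They assume bounded gradient dissimilarity and a step size that shrinks with the number of local steps, which is a different regime.

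\textit{The minimizer of a sum} of strongly convex quadratics can be far from the individual minimizers, as Hendrickx and Rabbat~\cite{hendrickx} showed. Our counterexample has the geometry of their example. What we add is that the heterogeneity measure of~\cite{rfa} stays bounded on it while the error of RFA does not.

\section{Problem Setup: Least Squares with Corrupted Devices}\label{sec:setup}

We describe the model and the algorithm in Section~\ref{sec:model}, and the guarantee stated in~\cite{rfa} in Section~\ref{sec:printed}.

\subsection{Model and Algorithm}\label{sec:model}

\paragraph{Data.}
There are $n$ equally weighted devices. Device $i$ draws independent pairs $(x,y)$ with $y=x\T w_i^\star+\zeta$, where $x\in\reals^d$ is the feature vector, written $\phi(x)$ in~\cite{rfa}. On each device we assume
\[
\norm{x}\le R,\qquad H_i:=\E[xx\T]\succeq\mu I\succ0,\qquad
\E[\zeta\mid x]=0,\qquad \E[\zeta^2\mid x]\le\sigma^2 .
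\]
This includes the well-specified Gaussian model of~\cite{rfa}. Put $\kappa=R^2/\mu$. Since $d\mu\le\tr H_i\le R^2$,
\begin{equation}\label{eq:dkappa}
1\le d\le\kappa .
\end{equation}
The objective is $F=\frac1n\sum_iF_i$, where $F_i(w)=\frac12\E(y-x\T w)^2$ on device $i$. As $\nabla F_i(w)=H_i(w-w_i^\star)$, its minimizer is
\begin{equation}\label{eq:wstar}
w^\star=\frac1n\sum_{j=1}^nH^{-1}H_jw_j^\star,\qquad\text{where}\quad H=\frac1n\sum_{j=1}^nH_j .
\end{equation}

\paragraph{The RFA Algorithm.}
A fixed set $\Ccal\subset[n]$ of $\rho n$ devices is corrupted, and the others are honest. Starting from a given $w\pow0$, round $t=0,\dots,T-1$ has three steps.
\begin{enumerate}[label=(\alph*),nosep]
\item The server draws a uniformly random set $S_t$ of $m$ devices. These draws are independent of the data.
\item Each honest $i\in S_t$ sets $v_0=w\pow t$ and takes $\tau_t$ steps $v_{k+1}=v_k+\gamma(y-x\T v_k)x$, each on a fresh sample, with $\gamma=1/(2R^2)$. It returns the \emph{tail average} $w_i\pow{t+1}$, the mean of the $v_k$ with $\tau_t/2\le k\le\tau_t$. Each corrupted $i\in S_t$ returns an arbitrary $w_i\pow{t+1}$, which may depend on the whole history and on the honest updates of this round.
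\item The server takes as $w\pow{t+1}$ any $\epsilon$-approximate geometric median:
\begin{equation}\label{eq:gm}
g(w\pow{t+1})\le\min_v g(v)+\epsilon,\qquad\text{where}\quad g(v)=\sum_{i\in S_t}\norm{v-w_i\pow{t+1}} .
\end{equation}
\end{enumerate}

\begin{remark}
The term $\epsilon^2/m^2$ in~\cite[Theorem~4]{rfa} corresponds to the unweighted sum in~\eqref{eq:gm}. This is the convention of~\cite{wu}, whose lemma the original proof invokes. Elsewhere in~\cite{rfa} the sum is weighted. For a common weight $\alpha$, replace $\epsilon$ by $\epsilon/\alpha$ throughout. With $\alpha=1/m$ the term becomes $\epsilon^2$, as it must: if all updates equal $w^\star$, any point within $\epsilon$ of $w^\star$ is then an admissible aggregate.
\end{remark}

\subsection{The Original Guarantee}\label{sec:printed}

\paragraph{Hypotheses.}
Let $T\ge1$, $\delta\in(0,1)$, $\rho<\theta<1/2$ and $C_\theta=(1-2\theta)^{-2}$. Suppose that
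\begin{equation}\label{eq:hyp}
m\ge\frac{\log(T/\delta)}{2(\theta-\rho)^2},\qquad
\tau\ge4\kappa\log(128C_\theta\kappa),\qquad
\tau_t\equiv2^t\tau\ \text{ or }\ \tau_t\equiv\tau .
\end{equation}
Let $\Ecal$ be the event that $|S_t\cap\Ccal|\le\theta m$ for all $t<T$, and let $\Delta_0=\norm{w\pow0-w^\star}^2$.

\paragraph{Statement.}
Heterogeneity is measured in~\cite{rfa} by
\[
\Omega_X=\max_j\lambda_{\max}(H^{-1/2}H_jH^{-1/2})\ge1,\qquad
\Omega_{Y|X}=\max_{i,j}\norm{w_i^\star-w_j^\star} .
\]
The assertion there is that $\mathbb P(\Ecal)\ge1-\delta$ and that, for a universal constant $C$,
\begin{equation}\label{eq:printed}
\E\big[\norm{w\pow T-w^\star}^2\,\big|\,\Ecal\big]
\le\frac{\Delta_0}{2^T}+C\,C_\theta\Big(V+\frac{\epsilon^2}{m^2}+\Omega_X^2\Omega_{Y|X}^2\Big) .
\end{equation}
Here $V=d\sigma^2T/(\mu\tau2^T)$ for the doubling schedule and $V=d\sigma^2/(\mu\tau)$ for the constant one.

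\section{Convergence Analysis of RFA}\label{sec:proof}

We state the theorem, deduce the corrected form of~\eqref{eq:printed}, and then give the proof.

\paragraph{Quantifying Heterogeneity.}
We bound the distance from $w\pow T$ to an arbitrary point $z$. Heterogeneity enters only through the distance from $z$ to the farthest honest optimum,
\[
D(z)=\max_{i\notin\Ccal}\norm{w_i^\star-z} .
\]
Subtracting $w_i^\star=\frac1n\sum_jH^{-1}H_jw_i^\star$ from~\eqref{eq:wstar} gives
\begin{equation}\label{eq:het}
D(w^\star)\le\widetilde\Omega_X\,\Omega_{Y|X},\qquad\text{where}\quad
\widetilde\Omega_X=\max_j\norm{H^{-1}H_j}_{\mathrm{op}} .
\end{equation}
The proof in~\cite{rfa} uses $\Omega_X$ only at this step, in place of $\widetilde\Omega_X$. However, $\Omega_X$ is the largest spectral radius of the matrices $H^{-1}H_j$, which need not be symmetric. The two quantities agree when each $H_j$ commutes with $H$.

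\paragraph{Convergence.}
One bound covers both schedules.

\begin{theorem}\label{thm:main}
Under~\eqref{eq:hyp}, we have $\mathbb P(\Ecal)\ge1-\delta$ and, for every $z\in\reals^d$,
\[
\E\big[\norm{w\pow T-z}^2\,\big|\,\Ecal\big]
\le\frac{\norm{w\pow0-z}^2}{16^T}
+100\,C_\theta\Big(\frac{d\sigma^2}{\mu\tau_{T-1}}+\frac{\epsilon^2}{m^2}+D(z)^2\Big) .
\]
\end{theorem}

The noise term $d\sigma^2/(\mu\tau_{T-1})$ equals $2V/T$ for the doubling schedule and $V$ for the constant one. Taking $z=w^\star$ and using~\eqref{eq:het} therefore gives the theorem of~\cite{rfa} in its corrected form.

\begin{corollary}\label{cor:main}
Under~\eqref{eq:hyp}, the bound~\eqref{eq:printed} holds with $C=200$ and with $\widetilde\Omega_X$ in place of $\Omega_X$. It holds as printed whenever $D(w^\star)\le\Omega_X\Omega_{Y|X}$, in particular if the $w_i^\star$ coincide or if each $H_j$ commutes with $H$.
\end{corollary}

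\subsection{Proof of Convergence}

We need one estimate for the devices and one for the server.

\begin{lemma}\label{lem:sgd}
The tail average $\bar v$ of $\tau\ge1$ SGD steps on device $i$, started at a fixed $v_0$, satisfies
\[
\E\norm{\bar v-w_i^\star}^2\le\frac{8\kappa d}{\tau}\exp\Big(-\frac{\tau}{4\kappa}\Big)\norm{v_0-w_i^\star}^2+\frac{4d\sigma^2}{\mu\tau} .
\]
\end{lemma}

\begin{proof}
The error $e_k=v_k-w_i^\star$ obeys $e_{k+1}=Ae_k+\gamma\zeta x$, where $A=I-\gamma xx\T$ and $(x,\zeta)$ is independent of the past. Since $0\preceq A\preceq I$, we have $A^2\preceq A$. The mean $B=\E A=I-\gamma H_i$ satisfies $0\preceq B\preceq qI$ with $q=1-1/(2\kappa)$. We claim that
\[
\E[e_ke_k\T]\preceq c_kI,\qquad\text{where}\quad c_k=q^k\norm{e_0}^2+\gamma\sigma^2 .
\]
This is clear for $k=0$. In the induction step the cross terms vanish because $\E[\zeta\mid x]=0$, so
\begin{equation}\label{eq:induction}
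\E[e_{k+1}e_{k+1}\T]\preceq c_k\,\E[A^2]+\gamma^2\sigma^2H_i
\preceq c_kB+\gamma\sigma^2(I-B)
=q^k\norm{e_0}^2B+\gamma\sigma^2I\preceq c_{k+1}I .
\end{equation}
For $\tau/2\le k\le l$ we have $\E[e_l\mid e_k]=B^{l-k}e_k$, and hence $\E[e_k\T e_l]\le q^{l-k}\,\E\norm{e_k}^2\le q^{l-k}d\,c_{\tau/2}$. The average runs over $N\ge\tau/2$ indices, and $\sum_{j\in\mathbb Z}q^{|j|}\le4\kappa$. Thus
\begin{equation}\label{eq:sum}
\E\norm{\bar v-w_i^\star}^2=\frac1{N^2}\sum_{k,l}\E[e_k\T e_l]\le\frac{4\kappa d}{N}\,c_{\tau/2}\le\frac{8\kappa d}{\tau}\,c_{\tau/2} .
\end{equation}
Finally, $q^{\tau/2}\le\exp(-\tau/(4\kappa))$ and $8\kappa\gamma=4/\mu$.
\end{proof}

\begin{lemma}[cf.~\cite{lopuhaa,minsker,cohen,wu}]\label{lem:gm}
Let $\hat v$ minimize $\sum_{i=1}^m\norm{v-w_i}$ up to $\epsilon$, and let $G\subset[m]$ have $|G|\ge(1-\theta)m$. Then, for every $z$,
\[
(1-2\theta)\norm{\hat v-z}\le\frac2m\sum_{i\in G}\norm{w_i-z}+\frac\epsilon m .
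\]
\end{lemma}

\begin{proof}
By the triangle inequality, $\norm{\hat v-w_i}-\norm{z-w_i}$ is at least $\norm{\hat v-z}-2\norm{w_i-z}$ for $i\in G$, and at least $-\norm{\hat v-z}$ for $i\notin G$. These $m$ differences sum to at most $\epsilon$, and $2|G|-m\ge(1-2\theta)m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hoeffding's inequality for sampling without replacement~\cite[Theorem~1 and Section~6]{hoeffding} states that $\mathbb P(|S_t\cap\Ccal|\ge\theta m)\le\exp(-2m(\theta-\rho)^2)$. This is at most $\delta/T$, so $\mathbb P(\Ecal)\ge1-\delta$.

Condition on any sequence $S_0,\dots,S_{T-1}$ in $\Ecal$, which leaves the law of the data unchanged. Write $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$ under this conditioning, and set
\[
r_t=\norm{w\pow t-z}_{L^2},\qquad s_t=\sqrt{d\sigma^2/(\mu\tau_t)},\qquad \beta=1-2\theta,\qquad D=D(z) .
\]
By~\eqref{eq:hyp} we have $\tau_t\ge16\kappa$, and with $d\le\kappa$ we get
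\begin{equation}\label{eq:pay}
\frac{8\kappa d}{\tau_t}\exp\Big(-\frac{\tau_t}{4\kappa}\Big)\le\frac d2\cdot\frac{\beta^2}{128\kappa}\le\Big(\frac\beta{16}\Big)^2 .
\end{equation}
The samples of round $t$ are independent of $w\pow t$, so Lemma~\ref{lem:sgd} applies given $w\pow t$. For each honest $i\in S_t$, the triangle inequality through $w_i^\star$ then yields
\[
\norm{w_i\pow{t+1}-z}_{L^2}\le\frac\beta{16}(r_t+D)+2s_t+D\le\frac\beta{16}\,r_t+2(s_t+D) .
\]
Take $L^2$ norms in Lemma~\ref{lem:gm}, with $G$ the honest devices in $S_t$, to obtain
\[
r_{t+1}\le\frac{r_t}8+a_t,\qquad\text{where}\quad a_t=\frac4\beta\Big(s_t+\frac\epsilon m+D\Big) .
\]
Both schedules have $\tau_{t+1}\le2\tau_t$, so $a_t\le\sqrt2\,a_{t+1}$. Since $\sum_{j\ge0}(\sqrt2/8)^j\le5/4$,
\[
r_T\le\frac{r_0}{8^T}+\frac5\beta\Big(s_{T-1}+\frac\epsilon m+D\Big) .
\]
The square of a sum of four terms is at most four times the sum of their squares, and $4\cdot64^{-T}\le16^{-T}$. Squaring and averaging over the sequences in $\Ecal$ gives the theorem.
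\end{proof}

\subsection{Comparison to Previous Proofs}\label{sec:compare}

Table~\ref{tab:compare} shows what becomes of each step behind the original proof. Three points explain the saving.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{One process.} Bounding the rank-one matrix $e_0e_0\T$ by $\norm{e_0}^2I$ lets the initial error share the induction with the noise. This wastes a factor $d$ in the trace. Because $d\le\kappa$, the original condition on $\tau$ already pays for it in~\eqref{eq:pay}.
\item \textbf{A matrix bound.} In~\eqref{eq:induction}, contraction removes $\gamma\sigma^2(I-B)$ from the level $\gamma\sigma^2I$, and the noise puts back at most that much, direction by direction. A recursion on $\E\norm{e_k}^2$ alone misses this cancellation. It gives the noise term $4\sigma^2\tr(H_i)/(\mu^2\tau)$, which is too large by the factor $\tr(H_i)/(d\mu)$.
\item \textbf{The Euclidean norm.} Jain et al.\ prove more than RFA needs, namely a sharp excess risk bound that allows misspecification. The geometric median sees only Euclidean distances, for which the scalar series in~\eqref{eq:sum} suffices.
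\end{enumerate}

\begin{table}[t]
\centering
\caption{The SGD analysis imported by~\cite{rfa}, and its replacement.}\label{tab:compare}
\smallskip
\begin{tabular}{ll}
\toprule
\textbf{Step in~\cite{jain-markov}} & \textbf{Here}\\
\midrule
Bias--variance decomposition (Lemma 1) & not needed\\
Contraction of the bias process (Lemma 2) & part of line~\eqref{eq:induction}\\
Existence of a stationary covariance (Lemma 3) & not needed\\
Averaging, by a matrix series (Lemma 4) & scalar series~\eqref{eq:sum}\\
Crude covariance bound, by operator inversion (Lemma 5) & part of line~\eqref{eq:induction}\\
Refined trace bound (Lemma 6) & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{The Heterogeneity Term: Why the Correction Is Needed}\label{sec:het}

We now check that nothing true in~\eqref{eq:printed} has been given up, apart from constant factors. Let $P$ be the right side of~\eqref{eq:printed} as printed, with $C=1$, and let $\Err=\E[\norm{w\pow T-w^\star}^2\mid\Ecal]^{1/2}$.

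\paragraph{A Two-Sided Bound.}
Centering Theorem~\ref{thm:main} at a local optimum bounds the error from both sides.

\begin{proposition}\label{prop:two}
Under~\eqref{eq:hyp},
\[
\tfrac34D(w^\star)-16\sqrt P\;\le\;\Err\;\le\;\tfrac54D(w^\star)+16\sqrt P .
\]
\end{proposition}

\begin{proof}
Let $z$ be an honest optimum with $\norm{z-w^\star}=D(w^\star)$. Then $D(z)\le\Omega_{Y|X}\le\Omega_X\Omega_{Y|X}$. By the triangle inequality in $L^2$ and Theorem~\ref{thm:main},
\[
|\Err-D(w^\star)|\le\E\big[\norm{w\pow T-z}^2\,\big|\,\Ecal\big]^{1/2}
\le\frac{\sqrt{\Delta_0}+D(w^\star)}{4^T}+\sqrt{200P}\le\frac{D(w^\star)}4+16\sqrt P .\qedhere
\]
\end{proof}

Hence, on any class of instances, $\Err^2=O(P)$ if and only if $D(w^\star)^2=O(P)$. Wherever the printed bound is true, the upper half of Proposition~\ref{prop:two} gives it up to a constant factor.

\paragraph{A Counterexample.}
The condition $D(w^\star)^2=O(P)$ can fail.

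\begin{proposition}\label{prop:counter}
No universal constant $C$ makes~\eqref{eq:printed} true as printed. This holds for each $T\ge1$ and both schedules, even with $d=2$, $\epsilon=0$ and no corrupted devices.
\end{proposition}

\begin{proof}
Take $\Ccal=\varnothing$, $\theta=1/4$, an even number $m=n\ge8\log(T/\delta)$, and $L\ge1$. Give half of the devices the sign $s=1$ and the others $s=-1$. On a device of sign $s$, let $x$ be uniform on the four points $\pm(L,s)$ and $\pm(0,1)$. Let $w_i^\star=(s,0)$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $x$. The features and outputs are centered, $R^2=L^2+1$, and
\[
H_i=\frac12\begin{pmatrix}L^2&sL\\ sL&2\end{pmatrix}\succ0,\qquad
H=\begin{pmatrix}L^2/2&0\\0&1\end{pmatrix},\qquad
H^{-1/2}H_iH^{-1/2}=\begin{pmatrix}1&s/\sqrt2\\ s/\sqrt2&1\end{pmatrix}.
\]
So $\Omega_X\Omega_{Y|X}=2+\sqrt2$ for every $L$. On the other hand, $H_iw_i^\star=\frac12(sL^2,L)$, so~\eqref{eq:wstar} gives $w^\star=(0,L/2)$ and $D(w^\star)>L/2$.

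Start from $w\pow0=w^\star$ with any $\tau$ allowed by~\eqref{eq:hyp}. Then $\Delta_0=0$, and $V\le1$ because $\mu\tau\ge16R^2$. Thus $P\le4(1+12)<64$, and the right side of~\eqref{eq:printed} is at most $64C$. But Proposition~\ref{prop:two} gives $\Err\ge3L/8-128$, which is unbounded in $L$.
\end{proof}

\section{Conclusion}

The convergence of RFA for least squares follows from one matrix induction, two geometric series, the triangle inequality and Hoeffding's inequality. The argument also identifies the heterogeneity that limits the algorithm: the distance from the global optimum to the honest local optima. It uses the linearity of the least squares recursion, and we leave open whether other losses admit an equally short proof.

\end{document}
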